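# Distributed Principal Component Analysis with an Optimal Number of Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many bits $n$ nodes must exchange to compute the top $k$ principal components of $d$-dimensional data. Let $\kappa$ be the ratio of the smoothness constant to the eigengap. We give a randomized algorithm that reaches accuracy $\epsilon$ with $O\big(dk\,(n^{3/4}\sqrt\kappa+n\log^3(k\kappa))\log(d\kappa/\epsilon)\big)$ bits and needs no initial guess. We also prove that, for small gaps, high accuracy and polynomially large dimension, every protocol needs $\Omega(dk\,n^{3/4}\sqrt\kappa\log(1/\epsilon))$ bits. Over a polynomial range of all five parameters, the bounds agree up to a constant factor.

## 1 Introduction

When data are spread over many machines, the cost of analyzing them is often set by the number of bits that cross the network. For principal component analysis (PCA), this cost is well understood if a low-rank approximation in Frobenius norm suffices [5, 11]. Recovering the principal subspace itself is different, because the difficulty grows as the eigengap shrinks.

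Alimisis, Davies, Vandereycken and Alistarh [2] studied this question for the leading eigenvector. Let $\gamma$ be the smoothness constant, $\delta$ the eigengap and $\kappa=\gamma/\delta$. Their main theorem, with the best step size it allows, says that quantized Riemannian gradient descent started at angle $D$ from the solution uses

$$O\Big(nd\,\frac{\kappa}{\cos^2D}\,\log\frac{n\kappa}{\cos^2D}\,\log\frac D\epsilon\Big)\tag{1}$$

bits. From a random start this is $\tilde O(nd^2\kappa)$. They leave the computation of $k$ components to future work.

**Contribution.** We improve (1), extend it to every rank, and prove a matching lower bound. Put

$$W=n^{3/4}\sqrt\kappa+n\log^3(k\kappa).$$

- Without an initial guess, $O(dkW\log(d\kappa/\epsilon))$ bits suffice for the top $k$ components (Theorem 8).
- In the setting of (1), $O\big(dW(\log\frac1\epsilon+\log^3\frac2{\cos D})\big)$ bits suffice (Theorem 10). For $\epsilon\le D^2/4$, this saves a factor $\Omega(\sqrt\kappa\log(n\kappa))$ over (1).
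- If $\kappa\ge C\sqrt n$, $\epsilon\le\kappa^{-C}$ and $d\ge k\epsilon^{-3}\log d$, then every protocol needs $\Omega(dk\,n^{3/4}\sqrt\kappa\log(1/\epsilon))$ bits (Theorem 14). Messages, rounds and local computation are unrestricted.

In the range where the bounds meet (Corollary 15), $k$ components therefore cost $k$ times as much as one, up to a constant factor.

The algorithm solves shifted linear systems to constant accuracy, with an amortized constant number of bits per coordinate. The lower bound associates a matrix polynomial with an arbitrary transcript and applies the three-circles inequality to its determinant.

## 2 Setting and Related Work

**Setting.** Each of $n\ge2$ nodes holds a positive semidefinite $d\times d$ matrix $A_i$. The sum $A=\sum_iA_i$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. The nodes know $k<d$ and numbers $\gamma,\delta>0$ such that

$$n\sum_iA_i^2\preceq\gamma^2I,\qquad\lambda_k-\lambda_{k+1}\ge\delta.\tag{2}$$

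The first condition implies $\|A\|\le\gamma$. It is weaker than the condition $2n\max_i\|A_i\|\le\gamma$ used in the proof of (1). We assume $\kappa\ge2$ and $\epsilon\le1/2$.

Let $P^*$ be the orthogonal projector onto the top $k$ eigenvectors. The task is to find a rank-$k$ orthogonal projector $P$ with $\|P-P^*\|_F\le\epsilon$, with probability at least $9/10$. For $k=1$, this distance is within a constant factor of the angle used in [2].

One node is the master. The nodes share random bits, and our upper bounds charge every point-to-point message. We write $\|x\|_B^2=x^TBx$, and $A|_N$ for the compression of $A$ to a subspace $N$. The letters $c$ and $C$ denote small and large universal constants.

In the upper bounds we may assume $d\ge\log\kappa$. Otherwise the nodes can exchange their whole matrices, through the master, to accuracy $c\delta\epsilon$. This takes $O(nd^2\log(d\kappa/\epsilon))$ bits, which is within our bounds.

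**Related Work.** The closest algorithms are accelerated shift-and-invert [7], LazySVD [4] and Katyusha X [3]. These methods use $\tilde O(k(n+n^{3/4}\sqrt\kappa))$ local matrix-vector products, so the polynomial factors in our upper bound are due to them. A direct conversion to bits multiplies at least three logarithms: the number of outer iterations, the accuracy of each solve, and the word length. Our leading term has one logarithm, and we show that one is necessary.

Aguié, Even and Massoulié [1] give a sharp analysis of the accelerated noisy power method. With tuned momentum and rounded messages, it yields $O(ndk\sqrt{\lambda_k/\delta}\log^2(d\kappa/\epsilon))$ bits. Under (2), $\lambda_k$ can be of order $\gamma$.

Simchowitz, El Alaoui and Recht [16] prove that rank-$k$ PCA needs $\Omega(k\log d/\sqrt{\mathrm{gap}})$ matrix-vector products in high dimension; see [17] for recent bounds on low-rank approximation. Such results do not constrain a node that may send any function of its matrix. The bit lower bounds of [5, 8, 11, 12] do allow arbitrary messages, but do not grow polynomially with $\kappa$.

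We borrow several tools. The linear solver is a quantized variant of Katyusha X, and its convergence proof follows [3]. Coding relative to earlier messages appears in [2, 13], and the initial deflation follows [4]. Our hard inputs are spiked random matrices, as in [16]. Following the conditional means of the inputs, and inserting messages to keep their variances small, is a technique of Girish, Sinha, Tal and Wu [9].

## 3 Step 1: Solving Shifted Systems with Few Bits

The results of this section are proved in Appendix A.

**Quantization.** We use subtractive dithering [15]. For $x\in\mathbb R^m$ with $m\le d$, a scale $s>0$, and a fresh shared $u$ uniform on $[-\frac12,\frac12]^m$, let

$$Q_s(x)=\tfrac s{\sqrt m}\big(\operatorname{round}(\sqrt m\,x/s+u)-u\big).$$

**Proposition 1.** *Conditionally on the past, $(Q_s(x)-x)/s$ is uniform on $[-\frac1{2\sqrt m},\frac1{2\sqrt m}]^m$. In particular, $\|Q_s(x)-x\|\le s/2$. Sending $Q_s(x)$ takes $O(d\log(2+\|x\|/s))$ bits.*

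**Algorithm.** We work in a subspace known to all nodes. Compression preserves the first inequality in (2), so we keep the notation $A_i$. Let $B=\mu I-A$ satisfy $\Delta I\preceq B\preceq LI$, where $L=4\gamma$ and $\Delta=\Omega(\delta)$.

The master holds $\mu$, a vector $r$ and a starting point $x_0$, and wants $w^*=B^{-1}r$. Given a constant $\eta\in(0,1)$ and a public tolerance $\phi>0$, set

$$\sigma=\frac L{\sqrt n},\quad\tau=\min\Big\{1,\sqrt{\frac\Delta\sigma}\Big\},\quad T=\Big\lceil\frac{17}{\eta\tau}\Big\rceil,\quad s^2=\frac{\eta\tau\phi}{2\sigma},\quad h=\frac1{4n\sigma}.$$

For a sequence $(v_t)$, define the prediction $\pi v_t=(2-\tau)v_{t-1}-(1-\tau)v_{t-2}$ for $t\ge1$, with $v_{-1}=v_0$, and put $\pi v_0=0$.

The procedure SOLVE starts with $z_0=x_0$ and repeats the following for $t=0,\dots,T-1$.

1. The master sets $y_t=(1-\tau)x_t+\tau z_t$.
2. It sends node $i$ the vector $\hat y_{i,t}=\pi\hat y_{i,t}+Q_{s_t}(y_t-\pi\hat y_{i,t})$. The node returns $\hat g_{i,t}=\pi\hat g_{i,t}+Q_{Ls_t}(nA_i\hat y_{i,t}-\pi\hat g_{i,t})$.
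3. Let $w_0=y_t$, and draw $M\ge1$ geometric with mean $n$. For $j<M$, draw a uniform node $i$ and set
$$w_{j+1}=w_j-h\Big(\mu w_j-r-\frac1n\sum_l\hat g_{l,t}-Q_{Ls'}\big(nA_iQ_{s'}(w_j-y_t)\big)\Big).$$
4. Set $x_{t+1}=w_M$, $G_t=y_t-x_{t+1}$ and $z_{t+1}=z_t-G_t/(4\tau)$.

The output is $\bar x=\frac1T\sum_{t=1}^Tx_t$.

In *fixed mode*, $s_t=s'=s$. In *adaptive mode*, $s_t$ and $s'$ are obtained from

$$\Big(s^2+\tfrac18\sum_{l=1}^t2^{-l}\|G_{t-l}\|^2\Big)^{1/2}\qquad\text{and}\qquad\max\{s_t,\|w_j-y_t\|\}$$

by rounding down to $s$ times a power of two. The exponent accompanies the message.

**Convergence.** Write $b_\Delta=d(n^{3/4}\sqrt{\gamma/\Delta}+n\log\kappa)$ and $E_0=\|x_0-w^*\|_B^2$.

**Lemma 2.** *In both modes, $\mathbb E\|\bar x-w^*\|_B^2\le\eta(E_0+\phi)$.*

*(a) In fixed mode, the expected cost is $O\big(b_\Delta(1+E_0/\phi)+nd\log(2+\Delta\|x_0\|^2/\phi)\big)$. Moreover, $\bar x=\mathcal S(x_0,r)+e$ for a random linear map $\mathcal S$ and a random vector $e$ whose joint law does not depend on $(x_0,r)$, and $\mathbb E\|\mathcal S(x_0,r)-w^*\|_B^2\le\eta E_0$.*

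*(b) In adaptive mode, with $x_0=0$, $r$ normalized and $\phi=1/L$, the expected cost is $O(b_\Delta)$ and $\mathbb E\|\bar x-w^*\|_B^2\le2\eta\|w^*\|_B^2$.*

## 4 Step 2: Computing the Leading Eigenspace

The results of this section are proved in Appendix B.

### 4.1 Growth and dominance properties

We measure progress by $\mathcal G(P)=\operatorname{tr}A(P^*-P)$. The first property is standard.

**Proposition 3.** *For rank-$k$ projectors $P,P'$,*

$$\mathcal G(P)\ge\tfrac\delta2\|P-P^*\|_F^2,\qquad\big|\sqrt{\mathcal G(P)}-\sqrt{\mathcal G(P')}\big|\le\sqrt\gamma\,\|P-P'\|_F.$$

An *exchange* replaces one direction of the range of $P$ and keeps a $(k-1)$-dimensional subspace. The next result shows that exchanges give enough progress, however the top eigenvalues are spaced.

**Proposition 4.** *Let $H$ be symmetric. Let $(x_j,\theta_j)_{j\le k}$ be orthonormal eigenpairs of $H|_{\operatorname{range}P}$, and put $r_j=(I-P)Hx_j$ and $H_\perp=H|_{\ker P}$. Suppose $\theta_jI-H_\perp\succeq\frac\delta4I$ for all $j$. Let $g_j\ge0$ be the unique solution of*

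$$g_j=r_j^T\big((\theta_j+g_j)I-H_\perp\big)^{-1}r_j.$$

*(a) We have $\operatorname{tr}H(P^*-P)\le2\sum_jg_j$.*

*(b) Let $\max\{g_j,\delta\}\le\Delta\le2\max\{g_j,\delta\}$ and $B=(\theta_j+\Delta)I-H_\perp$. If $z\in\ker P$ satisfies $\|z-B^{-1}r_j\|_B^2\le\frac12\|B^{-1}r_j\|_B^2$, then exchanging $x_j$ for $x_j+z$ raises $\operatorname{tr}HP$ by at least $g_j/18$.*

### 4.2 Algorithm and convergence

We use a procedure FIND$(N)$, constructed in Section 5. Unless it errs, it gives all nodes the same unit vector $x\in N$ with $x^TAx\ge\lambda_{\max}(A|_N)-\delta/16$.

All nodes know the current projector $P$. The master and node $i$ share a matrix $F_i$ with $\|F_i-nA_iP\|_F\le\omega$, for a precision $\omega$ specified below. Let $F=\frac1n\sum_iF_i$.

Define a symmetric matrix $H$ from $A$ by replacing the block $PAP$ with the symmetric part of $PFP$, and the block $(I-P)AP$ with $(I-P)FP$. Then $\|H-A\|_F\le2\omega$. The master can compute $x_j,\theta_j,r_j$, and $H_\perp=A|_{\ker P}$ is accessible to SOLVE.

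1. **Deflation.** Call FIND $k$ times, each time orthogonally to the earlier outputs. Let $P$ project onto their span.
2. **Schedule.** Stage I has $\lceil C\log k\rceil$ sweeps with $\omega=\omega_0=c\delta/k$. Stage II has $\lceil C\log(1/\epsilon)\rceil$ sweeps, the $m$-th with $\omega=\omega_0e^{-m/400}$. A sweep refreshes each $F_i$ to accuracy $\omega/2$ and then performs $k$ steps, each consisting of items 3–5.
3. **Local proposals.** Draw $j\le k$ uniformly. For each $\Delta\in\{\delta,2\delta,4\delta,\dots\}$ up to $2\gamma$, apply Lemma 2(b) with $\eta=1/32$ to $((\theta_j+\Delta)I-H_\perp)z=r_j$. Abandon the run after $Cb_\Delta$ bits. If it finishes with $\|z\|\le2\|r_j\|/\delta$, propose exchanging $x_j$ for $x_j+z$. If $r_j=0$, take $z=0$.
4. **Global proposals.** In Stage I only, with probability $1/\log_2(2k)$, make two more proposals.
   - Broadcast a unit vector $\hat x\in\operatorname{range}P$ within $\omega/\gamma$ of the $x_j$ with least $\theta_j$. Propose exchanging $\hat x$ for FIND$(\ker P+\mathbb R\hat x)$.
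   - Let $w=\mathrm{FIND}(\ker P)$ and collect $Aw$ to accuracy $\omega$. This estimates the compression of $A$ to $\operatorname{range}P+\mathbb Rw$ within $O(\omega)$. Propose the top $k$ eigenvectors of the estimate.
5. **Selection.** For each proposal $P'$, broadcast a projector $P+K$ with $\|P+K-P'\|_F\le2\omega/\gamma$ and $\operatorname{rank}K\le4$. Node $i$ returns $K_i$ with $\|K_i-nA_iK\|_F\le\omega/(2k)$. The score of the proposal is
$$\Big\langle2F+\frac1n\sum_iK_i,\;K\Big\rangle-3\omega\|K\|_F.$$
If the best score is positive, adopt that proposal: $P\leftarrow P+K$ and $F_i\leftarrow F_i+K_i$.

Call $P$ *regular* if

$$\lambda_{\min}(A|_{\operatorname{range}P})\ge\lambda_k-\delta/4\qquad\text{and}\qquad\lambda_{\max}(A|_{\ker P})\le\lambda_{k+1}+\delta/4.$$

**Lemma 5.** *A step from $P$ to $P_+$ never increases $\mathcal G$. If $P$ is regular, then*

$$\mathbb E\,\mathcal G(P_+)\le\Big(1-\frac1{96k}\Big)\mathcal G(P)+O(k\omega^2/\delta).$$

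*If $P$ is not regular, $\mathcal G(P)\le k\delta$, and the global proposals are made without error, then $\mathcal G(P_+)\le\mathcal G(P)-\delta/8$.*

**Theorem 6.** *Suppose each call to FIND errs with probability at most $c/k$, and sends at most $b_F$ bits in expectation until it ends or errs. Then the algorithm, cut off after $O(kb_F+dkW\log(k/\epsilon))$ bits, succeeds with probability at least $9/10$. For $k=1$ it calls FIND only once, on $\mathbb R^d$.*

## 5 Step 3: The Cost of Initialization

We now construct FIND. Proofs are in Appendix C. Work in $N$, and let $\lambda=\lambda_{\max}(A|_N)$.

For $\lambda\le u\le\gamma$ and $\Delta\le\gamma$, put $B=(u+\Delta)I-A$ and $\Lambda=2^{24}$. To *check* a vector $x\ne0$, the master broadcasts a unit vector $\hat x$ within $\Delta/(2\gamma)$ of $x/\|x\|$ and collects $\hat x^TA\hat x$ to accuracy $\Delta$. It accepts if the estimate is at least $u-(\Lambda+1)\Delta$. Thus

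$$\|x\|_B^2\le\Lambda\Delta\|x\|^2\ \Longrightarrow\ \text{acceptance}\ \Longrightarrow\ \hat x^TA\hat x\ge u-(\Lambda+2)\Delta.\tag{3}$$

For $\Delta=\Omega(\delta)$, a check costs $O(nd\log\kappa)$ bits. A *test* checks vectors until one is accepted or its list ends. It *errs* if it accepts nothing although $\lambda\ge u-\Delta$.

FIND starts from $u=\Delta=\gamma$ and runs tests repeatedly. If nothing is accepted, it lowers $u$ by $\Delta$. After an acceptance, it returns $\hat x$ if $(\Lambda+2)\Delta\le\delta/16$, and otherwise halves $\Delta$.

Until a test errs, (3) gives $0\le u-\lambda\le2(\Lambda+2)\Delta$. So there are $O(1)$ tests at each of $O(\log\kappa)$ scales, and the output is correct.

### 5.1 Random start

The master draws $x_0\sim\mathcal N(0,\frac\Delta{2\gamma d}I)$. Given $x_t$, it runs SOLVE in fixed mode from $x_t$, with $r=3\Delta x_t$, $\phi=\Delta$ and $\eta=2^{-24}$. From the output $\bar x_t$ it forms

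$$x_{t+1}=256\,\bar x_t+\zeta_tx_t,\qquad\zeta_t\text{ independent and uniform on }[-\tfrac14,\tfrac14].\tag{4}$$

Every iterate is checked. Some of these constant-accuracy solves may be poor, and the random term prevents them from cancelling the progress of the others.

**Proposition 7.** *For any fixed $C$, this test with $O(\log(d\kappa))$ iterates errs with probability at most $(d\kappa)^{-C}$. Its expected cost is $O(b_\Delta\log(d\kappa))$.*

Summing over scales gives $b_F=O(dW\log(d\kappa))$. Theorem 6 now yields our main upper bound.

**Theorem 8.** *Under (2), all nodes obtain $P$ with $\|P-P^*\|_F\le\epsilon$, with probability at least $9/10$, at a worst-case cost in bits of*

$$\boxed{O\Big(dk\,\big(n^{3/4}\sqrt\kappa+n\log^3(k\kappa)\big)\log\frac{d\kappa}\epsilon\Big).}$$

### 5.2 Warm start

Suppose $k=1$ and the master holds a unit vector at angle at most $D<\pi/2$ from a leading eigenvector, with $D$ known.

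**Proposition 9.** *FIND$(\mathbb R^d)$ can be implemented with any fixed error probability and $b_F=O(dW\log^3(2/\cos D))$.*

Together with Theorem 6, this gives the direct counterpart of (1).

**Theorem 10.** *From such a start, accuracy $\epsilon$ is reached with probability at least $9/10$ at a worst-case cost in bits of*

$$\boxed{O\Big(d\,\big(n^{3/4}\sqrt\kappa+n\log^3\kappa\big)\Big(\log\frac1\epsilon+\log^3\frac2{\cos D}\Big)\Big).}$$

## 6 Step 4: A Matching Lower Bound

We use the blackboard model. Everyone sees each message, it is charged once, and the transcript determines who speaks next. This model can simulate point-to-point communication. Proofs are in Appendix D.

Assume throughout this section that

$$\kappa\ge C\sqrt n,\qquad\epsilon\le\kappa^{-C},\qquad d\ge k\epsilon^{-3}\log d.\tag{5}$$

**Hard inputs.** We take $d$ even; otherwise, pad with a zero coordinate. Scale so that $\gamma=10n$, and define $q$, $\lambda$ and $\theta>0$ by

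$$q=\sqrt{n-1},\qquad\lambda=2q+2\delta=2q\cosh\theta.$$

Then $\theta=\Theta(n^{1/4}/\sqrt\kappa)$ is small, $\lambda\le2n$, and $n,1/\theta,1/\delta\le\kappa^2$.

Let $R_1,\dots,R_n$ be reflections in independent uniformly random subspaces of dimension $d/2$. Thus $R_i^2=I$ and $\mathbb ER_i=0$. Let $S=\sum_iR_i$, let $U$ consist of the first $k$ columns of the identity, and set

$$A_i=I+R_i+\tfrac\beta nUU^T.$$

**Proposition 11.** *There is a deterministic $\beta\in(0,3n]$ such that, with probability at least $9/10$:*

- *the inputs satisfy (2), and even $2n\max_i\|A_i\|\le\gamma$;*
- *the top $k$ eigenvalues of $S+\beta UU^T$ lie within $\epsilon$ of $\lambda$;*
- *every unit vector $x\in\operatorname{range}P^*$ satisfies $\|U^Tx\|^2\ge3/\kappa$.*

**Conditional means.** Fix a deterministic protocol. Given a partial transcript, the $R_i$ remain independent, and a message changes only the law of its sender's input. Let $M_{i,t}$ be the conditional mean of $R_i$ after $t$ messages. We omit $t$ at the final time.

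**Lemma 12.** *A protocol of length $b\ge d$ can be extended by extra messages, giving up with probability at most $1/100$, so that:*

*(a) it has at most $2b$ messages and $e^{O(b)}$ partial transcripts;*

*(b) $\sum_i\mathbb E\|M_i\|_F^2=O(b/d)$;*

*(c) whenever a node other than $j$ speaks, the conditional variance of $\langle H,R_j\rangle$ is at most $v\|H\|_F^2$ for all $H$, where $v=O(\log d/d)$.*

**A polynomial attached to the transcript.** Let $w\in\mathbb C$ and $y=w/q$. Start with $d\times k$ matrices $Y_i=0$, and at all times put

$$X=U+\sum_iY_i,\qquad Z_i=X-Y_i.$$

When node $i$ sends message $t$, update

$$Y_i\leftarrow Y_i+y\,(M_{i,t}-M_{i,t-1})Z_i.\tag{6}$$

These matrices are martingales in $t$ and polynomials in $w$. The rule imitates the classical non-backtracking expansion of the resolvent of $S$, using only what has been communicated.

**Lemma 13.** *For a protocol as in Lemma 12, with $b\ge dk$, the final matrices satisfy the following.*

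*(a) For every $w$, $\ \mathbb E\log\det(I+X^*X)\le k+O(|w|^2b/(nd))$.*

*(b) For $|w|=e^{-2\theta}$, each of $X,Y_i,Z_i$ has expected squared Frobenius norm $O(k/\theta)$.*

*(c) For $|w|=e^{-2\theta}$, both $\mathbb E\|Y_i-yM_iZ_i\|_F^2$ and $\mathbb E\|U^TX-I\|_F^2$ are $O(vbk/(d\theta))$.*

A correct output lets us build from $X$ a $k\times k$ determinant. It is about $\epsilon^k$ on the circle $|w|=e^{-2\theta}$, but at least $\kappa^{-O(k)}$ at a point within $O(\theta)$ of that circle. By (a), such rapid growth requires many bits.

**Theorem 14.** *Assume (5). Any randomized protocol in which the master outputs a rank-$k$ projector with $\|P-P^*\|\le\epsilon$, with probability at least $1/2$ on each input with the properties in Proposition 11, has worst-case cost in bits*

$$\boxed{\Omega\big(dk\,n^{3/4}\sqrt\kappa\,\log(1/\epsilon)\big).}$$

**Corollary 15.** *The optimal number of bits under (2) is $\Theta(dk\,n^{3/4}\sqrt\kappa\log(1/\epsilon))$ in each of the following cases.*

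*(a) There is no initial guess, $\alpha\in(0,1)$ is fixed, $d$ is large, and*

$$k\le d^{1-\alpha},\qquad\sqrt n\log^6d\le\kappa\le d^{c\alpha},\qquad d^{-1/\alpha}\le\epsilon\le d^{-\alpha}.$$

*(b) We have $k=1$, a start within a fixed angle $D\in(0,\pi/2)$ is given, (5) holds, $\kappa\ge\sqrt n\log^6\kappa$, and $\log(1/\epsilon)\ge C_D\log^3\kappa$.*

## 7 Discussion and Future Work

Corollary 15 determines the bit complexity jointly in the number of nodes, the dimension, the rank, the gap and the accuracy. The upper bounds hold for all parameters, but optimality is proved only in the stated ranges. In particular, we do not settle constant accuracy, low dimension, or the logarithms in the additive term $n\log^3(k\kappa)$.

Given its starting point, the method of [2] is deterministic. Ours uses shared randomness and contacts nodes sequentially, and its constants have not been optimized. It would be interesting to know how many bits are needed when randomness or rounds are also limited.

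## References

[1] P. Aguié, M. Even, L. Massoulié. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682, 2026.

[2] F. Alimisis, P. Davies, B. Vandereycken, D. Alistarh. Distributed principal component analysis with limited communication. NeurIPS, 2021.

[3] Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. ICML, 2018.

[4] Z. Allen-Zhu, Y. Li. LazySVD: Even faster SVD decomposition yet without agonizing pain. NeurIPS, 2016.

[5] C. Boutsidis, D. Woodruff, P. Zhong. Optimal principal component analysis in distributed and streaming models. STOC, 2016.

[6] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[7] D. Garber, E. Hazan, C. Jin, S. Kakade, C. Musco, P. Netrapalli, A. Sidford. Faster eigenvector computation via shift-and-invert preconditioning. ICML, 2016.

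[8] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.

[9] U. Girish, M. Sinha, A. Tal, K. Wu. Fourier growth of communication protocols for XOR functions. FOCS, 2023.

[10] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.

[11] R. Kannan, S. Vempala, D. Woodruff. Principal component analysis and higher correlations for distributed data. COLT, 2014.

[12] J. Korhonen, D. Alistarh. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021.

[13] S. Magnússon, H. Shokri-Ghadikolaei, N. Li. On maintaining linear convergence of distributed learning and optimization under limited communication. *IEEE Trans. Signal Process.* 68, 2020.

[14] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

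[15] L. Schuchman. Dither signals and their effect on quantization noise. *IEEE Trans. Commun. Technol.* 12, 1964.

[16] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[17] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840, 2026.

## A Quantization and the Linear Solver

**Proof of Proposition 1.** Modulo one, the coordinates of $\sqrt m\,x/s+u$ are independent and uniform. This gives the error law. A prefix code sends an integer $l$ in $O(\log(2+|l|))$ bits, and concavity bounds the sum over coordinates. ∎

By (2), $\frac1n\sum_i\|nA_ix\|^2\le\gamma^2\|x\|^2$. Collecting all the vectors $nA_ix$ to accuracy $s$ therefore costs $O(nd\log(2+\gamma\|x\|/s))$ bits. We use this repeatedly.

**Proof of Lemma 2.** Let $f(x)=\frac12\|x-w^*\|_B^2$.

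*One epoch.* Condition on the start of epoch $t$, and write $y=y_t$ and $G=G_t$. The update direction in item 3 is $\nabla f(w_j)+e_t+\nu_j$. Here $e_t$ is the error from item 2, and $\nu_j$ is the fresh sampling and quantization error. Each is centered given its past. Independence of the dithers, (2), and $s'^2\le s_t^2+\|w_j-y\|^2$ give

$$\mathbb E\|e_t\|^2\le\frac{\gamma^2+L^2}{4n}s_t^2\le\sigma^2s_t^2,$$

$$\mathbb E\big[\|\nu_j\|^2\mid\text{past}\big]\le\gamma^2\|w_j-y\|^2+\frac{\gamma^2+L^2}4s'^2\le L^2(\|w_j-y\|^2+s_t^2).$$

For any fixed $u$, convexity and smoothness give

$$f(w_{j+1})-f(u)\le\langle\nabla f(w_j),w_{j+1}-u\rangle+\tfrac L2\|w_{j+1}-w_j\|^2.$$

Substituting the update and using $h\le1/L$, we obtain

$$\mathbb Ef(w_{j+1})-f(u)\le\mathbb E\Big[\frac{\|w_j-u\|^2-\|w_{j+1}-u\|^2}{2h}+h\|\nu_j\|^2-\langle e_t,w_{j+1}-y\rangle\Big].$$

For a sequence $(a_j)$, the geometric law satisfies

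$$\mathbb Ea_{M-1}=\tfrac1na_0+(1-\tfrac1n)\mathbb Ea_M,\qquad\mathbb E\sum_{j<M}a_j=n\,\mathbb Ea_{M-1}.\tag{7}$$

The expectations we need are finite, since $h^2L^2=1/(16n)$ makes the second moments of $w_j$ grow no faster than a multiple of $(1+\frac1{8n})^j$.

Take $j=M-1$. Use (7), $hL^2=\sigma/4$, and $\mathbb E\langle e_t,G\rangle\le\frac\sigma2(s_t^2+\mathbb E\|G\|^2)$. The result is

$$\mathbb Ef(x_{t+1})-f(u)\le4\sigma\,\mathbb E\langle G,y-u\rangle-\sigma\,\mathbb E\|G\|^2+\sigma s_t^2.$$

*All epochs.* Choose $u=(1-\tau)x_t+\tau w^*$, so that $y-u=\tau(z_t-w^*)$. The update of $z_t$ gives

$$\mathbb Ef(x_{t+1})\le\mathbb E\Big[(1-\tau)f(x_t)+8\sigma\tau^2\big(\|z_t-w^*\|^2-\|z_{t+1}-w^*\|^2\big)-\tfrac\sigma2\|G_t\|^2+\sigma s_t^2\Big].$$

In both modes, $\sum_ts_t^2\le Ts^2+\frac18\sum_t\|G_t\|^2$. Also $\sigma\tau^2\le\Delta$. Summing over $t$ yields

$$\tau\sum_{t=1}^T\mathbb Ef(x_t)+\frac\sigma4\sum_{t<T}\mathbb E\|G_t\|^2\le\frac{17}2E_0+\sigma Ts^2.$$

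Convexity now proves the error bound. We also obtain

$$\sum_t\mathbb E\|G_t\|^2/s^2\le4T(1+E_0/\phi).\tag{8}$$

In fixed mode, condition on the sampled nodes and epoch lengths. Every update is then linear in $x_0$, $r$ and the quantization errors, and the errors have a fixed product law. This gives the representation in (a). Running the proof with all quantization errors equal to zero gives the bound for $\mathcal S$. In (b), the error bound follows from $\phi\le E_0$.

*Bits.* With $G_{-1}=0$, items 1 and 4 imply, for $t\ge1$,

$$y_t-\pi y_t=-(\tfrac54-\tau)G_{t-1}+(1-\tau)G_{t-2}.$$

The input to the first quantizer in item 2 is this vector plus a bounded combination of the last two quantization errors. The input to the second is $nA_i(\hat y_{i,t}-\pi\hat y_{i,t})$ plus a bounded combination of its own last two errors.

We have $s_{t-1}\le2s_t$. By (2), the squared input-to-scale ratios, averaged over nodes, therefore have expectation

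$$O\big(1+\mathbb E[(\|G_{t-1}\|^2+\|G_{t-2}\|^2)/s_t^2]\big).$$

In item 3, the corresponding bound is $O(1+\|w_j-y_t\|^2/s'^2)$. By (7), $\mathbb E\sum_{j<M}\|w_j-y_t\|^2\le n\mathbb E\|G_t\|^2$.

In fixed mode, (8) bounds the cost of these messages by $O(ndT(1+E_0/\phi))$. Item 2 at $t=0$ adds $O(nd\log(2+\|x_0\|/s))$. Since $nT=O(n+n^{3/4}\sqrt{\gamma/\Delta})$, this proves (a).

In adaptive mode, both ratio bounds are $O(1)$ by the choice of scales. Send the exponents in unary. Since $E_0/\phi\le L/\Delta=O(\kappa)$, inequality (8) and $\log(1+x)\le\log\kappa+x/\kappa$ bound their expected cost by $O(nT\log\kappa)=O(ndT)$. This proves (b). ∎

## B Convergence of the Exchange Algorithm

**Proof of Proposition 3.** Put $\mu=(\lambda_k+\lambda_{k+1})/2$. Expanding the square and using $|A-\mu I|(2P^*-I)=A-\mu I$ gives

$$\mathcal G(P)=\big\||A-\mu I|^{1/2}(P-P^*)\big\|_F^2.$$

Both claims follow from $\frac\delta2I\preceq|A-\mu I|\preceq\gamma I$. ∎

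**Proof of Proposition 4.** (a) Use the basis $(x_j)$ of $\operatorname{range}P$ and any orthonormal basis of $\ker P$. Let $P_{11},P_{22}$ be the diagonal blocks of $P^*$, and let $Z$ be its lower left block, with columns $z_j$. Since $P^*$ is a rank-$k$ projector,

$$Z^TZ\preceq I-P_{11},\qquad ZZ^T\preceq P_{22},\qquad\operatorname{tr}(I-P_{11})=\operatorname{tr}P_{22}.$$

With $\Theta=\operatorname{diag}(\theta_j)$ and $m=\lambda_{\max}(H_\perp)$, it follows that

$$\begin{aligned}\operatorname{tr}H(P^*-P)&=2\sum_jr_j^Tz_j-\operatorname{tr}(\Theta-mI)(I-P_{11})-\operatorname{tr}(mI-H_\perp)P_{22}\\&\le\sum_j\big(2r_j^Tz_j-z_j^T(\theta_jI-H_\perp)z_j\big).\end{aligned}$$

Completing the square bounds the $j$-th term by $g_j(1+\|z_j\|^2)\le2g_j$.

(b) The matrix $B_0=(\theta_j+g_j)I-H_\perp$ is at least $\frac\Delta8I$, so $B_0\preceq B\preceq9B_0$. Hence $\bar g=r_j^TB^{-1}r_j$ lies in $[g_j/9,g_j]$. The gain of the exchange equals

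$$\frac{\bar g-\|z-B^{-1}r_j\|_B^2+\Delta\|z\|^2}{1+\|z\|^2}\ge\min\{\bar g/2,\Delta\}\ge g_j/18.\qquad∎$$

**Encoding a proposal.** An exchange has the form $P'-P=ab^T+ba^T$, with $\|a\|=1$ and $a\perp b$. Put $\rho=\omega/\gamma$. Broadcast $\hat b=Q_{\rho/2}(b)$ and then $\hat a=Q_{\rho/(2\|\hat b\|)}(a)$.

The matrix $P+\hat a\hat b^T+\hat b\hat a^T$ is within $\rho$ of $P'$ in Frobenius norm. Its nearest rank-$k$ projector $P+K$ is therefore within $2\rho$ of $P'$. This projector differs from $P$ only on the invariant subspace spanned by $\hat a,\hat b,P\hat a,P\hat b$, so $\operatorname{rank}K\le4$.

Each reply $K_i$ thus consists of at most four vectors. Including the replies, a proposal costs

$$O\big(nd\log(2k+k\gamma\|P'-P\|_F/\omega)\big)\tag{9}$$

bits. The errors of $k$ adopted replies add up to at most $\omega/2$, so the bound on $F_i$ holds throughout a sweep.

**Proof of Lemma 5.** Write $\mathcal G=\mathcal G(P)$ and $\nu=\omega/\sqrt\delta$. Since $K=PK+KP+K^2$, the true gain of a rounded proposal is $\operatorname{tr}AK=\langle2AP+AK,K\rangle$. Its score lies between this gain minus $6\omega\|K\|_F$ and the gain itself. This proves monotonicity.

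Next, every proposal $P'$ satisfies

$$\mathcal G(P_+)\le\mathcal G(P')+O(\nu\sqrt{\mathcal G}).\tag{10}$$

If $\mathcal G(P')>\mathcal G$ or $\nu^2>\mathcal G$, this follows from monotonicity. Otherwise Proposition 3 gives $\sqrt{\mathcal G(P+K)}\le\sqrt{\mathcal G(P')}+2\nu$ and $\|K\|_F=O(\sqrt{\mathcal G/\delta})$. The bounds on the score then give (10).

*Regular case.* By monotonicity we may assume $\nu^2\le\mathcal G$. Proposition 4 applies to $H$, and with Proposition 3 it gives

$$2\sum_jg_j\ge\mathcal G-3\nu\sqrt{\mathcal G}.$$

The number $\theta_j+g_j$ is the Rayleigh quotient of $H$ at $x_j+B_0^{-1}r_j$, and $\theta_j\ge\delta/4$. Hence $g_j\le\gamma$. So one of the shifts in item 3 satisfies Proposition 4(b), and its matrix lies between $\Delta I$ and $4\gamma I$.

By Lemma 2(b) and Markov's inequality, this run finishes with the required accuracy with probability at least $3/4$. In that event $\|z\|\le2\|r_j\|/\delta$, so it yields a proposal $P'$. Comparing $H$ with $A$ gives

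$$\mathcal G(P')\le\mathcal G-g_j/18+3\nu\big(\sqrt{\mathcal G}+\sqrt{\mathcal G(P')}\big).$$

In particular $\sqrt{\mathcal G(P')}\le\sqrt{\mathcal G}+3\nu$. Averaging over $j$ and applying (10) gives

$$\mathbb E\mathcal G(P_+)\le\mathcal G-\frac{\mathcal G}{48k}+O(\nu\sqrt{\mathcal G}).$$

The claim follows from the arithmetic–geometric mean inequality.

*Irregular case.* Suppose the first regularity condition fails. The first global proposal removes a vector with Rayleigh quotient at most $\lambda_k-\delta/4+O(\omega)$. FIND searches a subspace of codimension $k-1$, so the replacement has quotient at least $\lambda_k-\delta/16$.

Suppose instead that the second condition fails. The second proposal adds a vector with quotient at least $\lambda_{k+1}+3\delta/16$. By interlacing, it removes one with quotient at most $\lambda_{k+1}+O(\omega)$.

Either way, some proposal gains $3\delta/16-O(\omega)$. The loss in (10) is $O(\omega\sqrt k)$, and $\omega\le c\delta/k$. ∎

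**Proof of Theorem 6.** We count progress and bits until the first error of FIND. By interlacing, deflation gives $\mathcal G\le k\delta/16$.

*Stage I.* Consider the steps taken before $\mathcal G\le\delta/4$. An irregular step gains at least $\delta/(8\log_2 2k)$ in expectation. The expected number of such steps is therefore $O(k\log2k)$.

A regular step with $\mathcal G\in(g,2g]$ and $g\ge\delta/4$ gains $\Omega(g/k)$ in expectation. The total gain available from this range is at most $2g$. So each of the $O(\log2k)$ dyadic ranges accounts for $O(k)$ expected steps.

By Markov's inequality, Stage I reaches $\mathcal G\le\delta/4$ except with probability $1/100$. For $k=1$ this already holds after deflation. The expected number of calls to FIND is $O(k)$, so some call errs with probability at most $1/100$.

*Stage II.* Ky Fan's inequality for $k-1$ and $k+1$ vectors gives

$$\lambda_{\min}(A|_{\operatorname{range}P})\ge\lambda_k-\mathcal G(P),\qquad\lambda_{\max}(A|_{\ker P})\le\lambda_{k+1}+\mathcal G(P).$$

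All remaining iterates are therefore regular. Let $\mathcal G_m$ be the value at the start of sweep $m$. Lemma 5 gives

$$\mathbb E\mathcal G_{m+1}\le e^{-1/96}\,\mathbb E\mathcal G_m+O(\delta e^{-m/200}),$$

so $\mathbb E\mathcal G_m=O(\delta e^{-m/200})$. Proposition 3 and Markov's inequality give accuracy $\epsilon$, except with probability $1/100$.

*Bits.* To refresh $F_i$, node $i$ quantizes the $k$ columns of $(nA_i-F_i)X$, where $X$ is a common orthonormal basis of $\operatorname{range}P$. The new $F_i$ is the resulting estimate of $nA_iX$ multiplied by $X^T$. This costs $O(ndk\log(k\kappa))$ bits per sweep.

The solves of one step cost $O(\sum_\Delta b_\Delta)=O(dW)$. In Stage I, (9) is $O(nd\log(k\kappa))$. In Stage II, every proposal satisfies

$$\|P'-P\|_F=O(\|r_j\|/\delta),\qquad\|r_j\|\le\omega+2\gamma\|P-P^*\|_F.$$

Since $\mathbb E[\delta\mathcal G/\omega^2]=O(k^2)$, Jensen's inequality gives the same bound on (9) in expectation.

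A step has $O(\log\kappa)$ proposals, so it costs $O(dW)$ apart from FIND. There are $O(k\log(k/\epsilon))$ steps. Cutting off at 100 times the expected total adds at most $1/100$ to the failure probability. ∎

## C Initialization

**Proof of Proposition 7.** We show that the iterates stay bounded while they are rejected, but grow exponentially if $\lambda\ge u-\Delta$.

*Rejected iterates.* Let $w^*=3\Delta B^{-1}x_t$. We always have $\|x_t-w^*\|_B\le2\|x_t\|_B$. If $x_t$ is rejected, (3) also gives

$$\|w^*\|_B^2\le9\Delta\|x_t\|^2\le(9/\Lambda)\|x_t\|_B^2.$$

By Lemma 2,

$$\mathbb E\big[\|x_{t+1}\|_B^2\mid\text{past}\big]\le3\Big(\frac9{256}+\frac4{256}+\frac1{16}\Big)\|x_t\|_B^2+\frac{3\Delta}{256}\le\tfrac12\|x_t\|_B^2+\Delta.$$

Since $\mathbb E\|x_0\|_B^2\le\Delta$, induction gives

$$\mathbb E\big[\|x_t\|_B^2\,;\ x_0,\dots,x_{t-1}\text{ rejected}\big]\le2\Delta.\tag{11}$$

With Lemma 2(a), this bounds the expected cost by $O(b_\Delta)$ per iterate.

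*Growth.* For the analysis, continue (4) for $T$ steps regardless of acceptance. Write $\mathcal S_tx=\mathcal S(x,3\Delta x)$ for the linear part of solve $t$. Then

$$x_T=\mathcal Mx_0+e,\qquad\mathcal M=(256\mathcal S_{T-1}+\zeta_{T-1}I)\cdots(256\mathcal S_0+\zeta_0I),$$

where $(\mathcal M,e)$ is independent of $x_0$.

Let $\psi(x)=x^T(3\Delta I-B)x$ and $w^*=3\Delta B^{-1}x$. Expanding $\psi$ gives, for every $x'$,

$$\psi(x')\ge\psi(x)+\|x-w^*\|_B^2-\|x'-w^*\|_B^2.$$

By Lemma 2(a), each fixed $x$ therefore satisfies $\psi(\mathcal S_tx)\ge\psi(x)$ with probability at least $1-\eta$.

Assume $\lambda\ge u-\Delta$ and let $v_0$ be a unit top eigenvector, so that $\psi(v_0)\ge\Delta$. Call step $t$ *good* if $\psi(\mathcal S_tv_t)\ge\psi(v_t)$. Put $v_{t+1}=256\mathcal S_tv_t$ at good steps and $v_{t+1}=v_t$ otherwise.

Since $\psi(x)\le2\Delta\|x\|^2$, having $g$ good steps implies $\|v_T\|\ge256^g/\sqrt2$. Hence

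$$\mathbb E\|v_T\|^{-1/2}\le2(\tfrac1{16}+\eta)^T\le2\cdot8^{-T}.$$

The vector $\mathcal Mv_0$ is a polynomial in the $\zeta_t$, affine in each variable. Its coefficient at the monomial $\prod_{t\text{ not good}}\zeta_t$ is exactly $v_T$.

For real $a,a'$ and $\zeta$ uniform on $[-\frac14,\frac14]$,

$$\mathbb E|a+a'\zeta|^{-1/2}\le4\max\{|a|,|a'|\}^{-1/2}.$$

Indeed, the left side is at most $\mathbb E|a'\zeta|^{-1/2}=4|a'|^{-1/2}$, and $|a+a'\zeta|\ge3|a|/4$ when $|a|\ge|a'|$.

Condition on the maps $\mathcal S_t$, and apply this inequality one variable at a time to $\langle\mathcal Mv_0,v_T/\|v_T\|\rangle$. We obtain

$$\mathbb E\|\mathcal M\|^{-1/2}\le4^T\,\mathbb E\|v_T\|^{-1/2}\le2^{1-T}.$$

*Conclusion.* Put $\varsigma^2=\Delta/(2\gamma d)$. Given $(\mathcal M,e)$, the component of $x_T$ along a top left singular vector of $\mathcal M$ is Gaussian with standard deviation $\varsigma\|\mathcal M\|$. For any $R>0$,

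$$\Pr(\|x_T\|\le R)\le\mathbb E\min\Big\{1,\frac R{\varsigma\|\mathcal M\|}\Big\}\le2^{1-T}\sqrt{R/\varsigma}.$$

By (11), the probability that all iterates are rejected and $\|x_T\|>R$ is at most $2/R^2$. Take $R$ to be a large power of $d\kappa$, and $T$ a large multiple of $\log(d\kappa)$. ∎

**Proof of Proposition 9.** Let $x_0$ be the given vector. Put $T=\lceil\log_2(2/\cos D)\rceil$, $H=\Delta B^{-1}$ and $m_l=x_0^TH^lx_0$.

If $\lambda\ge u-\Delta$, the top eigenvalue of $H$ is at least $1/2$, so $m_{2T}\ge4^{-T}\cos^2D\ge16^{-T}$. Let $\tilde x_t$ be the result of applying $H$ to $x_0$ exactly $t$ times. Hölder's inequality gives

$$\|\tilde x_T\|_B^2=\Delta m_{2T-1}\le\Delta m_{2T}^{1-1/(2T)}\le4\Delta\|\tilde x_T\|^2,\qquad\|\tilde x_T\|\ge4^{-T}.$$

The test computes $x_{t+1}\approx Hx_t$ by $J$ calls to SOLVE in fixed mode. The first starts at zero, and each later call starts at the preceding output. Call $l=0,\dots,J-1$ uses $\eta=1/4$ and $\phi=4\Delta2^{-l}$.

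If $\mathbb E\|x_t\|^2\le4$, Lemma 2 shows inductively that the expected squared $B$-error after $l$ calls is at most $4\Delta2^{-l}$. Since $H$ contracts the $B$-norm,

$$\big(\mathbb E\|x_t-\tilde x_t\|_B^2\big)^{1/2}\le2t\,2^{-J/2}\sqrt\Delta.$$

Take $J=\lceil C(T+\log(1/p))\rceil$. This maintains $\mathbb E\|x_t\|^2\le4$. With probability at least $1-p$, it also gives $\|x_T-\tilde x_T\|_B\le\frac124^{-T}\sqrt\Delta$. In that event, $\lambda\ge u-\Delta$ implies $\|x_T\|_B^2\le25\Delta\|x_T\|^2$, and $x_T$ is accepted.

The expected cost of the test is $O(TJ(b_\Delta+ndJ))$. At the $j$-th smallest scale use $p=c/j^2$. The error probabilities sum to $O(c)$, and the costs sum to $O(dWT^3)$. ∎

## D The Lower Bound

### D.1 Facts from probability

We use three published results.

**(F1)** [14, Chapter 5] Let $F$ be $\ell$-Lipschitz on $SO(d)^n$ for the $\ell_2$-sum of Frobenius distances. Under product Haar measure, $\mathbb Ee^{F-\mathbb EF}\le e^{C_0\ell^2/d}$ for a universal $C_0$.

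**(F2)** [6] For $m\le d$, with probability at least $1-2e^{-t^2/2}$, all singular values of a standard Gaussian $d\times m$ matrix lie within $\sqrt m+t$ of $\sqrt d$.

**(F3)** [10] Let $\mathcal X_{u,y}$ and $\mathcal Y_{u,y}$ be continuous centered Gaussian processes on a product of compact sets. Suppose $\mathbb E\mathcal X_{u,y}\mathcal X_{u',y'}\ge\mathbb E\mathcal Y_{u,y}\mathcal Y_{u',y'}$, with equality when $u=u'$. Then, for continuous deterministic $\psi$, the variable $\min_u\max_y(\mathcal X+\psi)$ stochastically dominates $\min_u\max_y(\mathcal Y+\psi)$.

### D.2 Proof of Proposition 11

*The top of the spectrum of $S$.* We first show that, with probability at least $0.95$,

$$\lambda_{\max}(S)\le2q+O(n^{3/2}/\sqrt d)\le2q+\epsilon.\tag{12}$$

Represent the fixed space of $R_i$ as the range of a Gaussian $d\times(d/2)$ matrix $G_i$. For unit $x$, we have $x^TR_ix=1-2\operatorname{dist}(x,\operatorname{range}G_i)^2$. Hence $\lambda_{\max}(S)=n-2\Phi^2$, where

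$$\Phi=\min_{\|x\|=1,\ (u_i)}\ \max_{\sum\|y_i\|^2\le1}\ \sum_i\langle y_i,x+G_iu_i\rangle.$$

By (F2), with probability at least $0.99$ the restriction $\|u_i\|\le4/\sqrt d$ does not change this value. Impose it, and apply (F3) to

$$\mathcal X=\sum_i\big(\langle y_i,G_iu_i\rangle+\zeta_i\|y_i\|\|u_i\|\big),\qquad\mathcal Y=\sum_i\big(\|u_i\|\langle g_i,y_i\rangle+\|y_i\|\langle h_i,u_i\rangle\big),$$

with independent standard Gaussian $\zeta_i,g_i,h_i$. The difference of the covariances is

$$\sum_i\big(\|u_i\|\|u_i'\|-\langle u_i,u_i'\rangle\big)\big(\|y_i\|\|y_i'\|-\langle y_i,y_i'\rangle\big),$$

which is nonnegative and vanishes when $u=u'$. The terms containing $\zeta_i$ contribute $O(\sqrt{n/d})$ with probability at least $0.99$.

In the problem for $\mathcal Y$, the maximum over $y$ is the Euclidean norm of the positive part of the vector with entries $\ell_i=\big\|x+\|u_i\|g_i\big\|+\langle h_i,u_i\rangle$. Put $c_i=\langle x,g_i\rangle/\|g_i\|$, $a_i=\|h_i\|/\|g_i\|$ and $t_i=\|u_i\|\|g_i\|$.

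By (F2), with probability at least $0.99$, all $a_i$ equal $2^{-1/2}+O(\sqrt{n/d})$, and $\sum_ic_i^2\le1+O(\sqrt{n/d})$ for every unit $x$. Cauchy–Schwarz gives

$$\ell_i\ge\sqrt{1-c_i^2+(c_i+t_i)^2}-a_it_i\ge\sqrt{1-a_i^2}\sqrt{1-c_i^2}-a_i|c_i|.$$

By the triangle inequality, the maximum is at least $(q-1)/\sqrt2-O(n/\sqrt d)$. Since $n-(q-1)^2=2q$, this proves (12). Its last inequality uses (5).

*The spike.* Let $h(t)=1/\max\{\lambda-t,\delta\}$. By rotation invariance, $\mathbb Eh(S)=\beta^{-1}I$ for some $\beta>0$. Since $\|S\|\le n$, we have $h(S)\succeq I/(3n)$. Thus $\beta\le3n$ and $0\preceq A_i\preceq5I$.

A scalar Lipschitz function has the same Lipschitz constant on symmetric matrices in Frobenius norm. So, for a unit vector $x$, the quantity $x^Th(S)x$ is $2\sqrt n/\delta^2$-Lipschitz in the rotations defining the $R_i$. By (F1) and a net of the unit sphere of $\mathbb R^k$, with probability at least $0.99$,

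$$\|U^Th(S)U-\beta^{-1}I\|=O(\delta^{-2}\sqrt{nk/d})\le\epsilon/(9n^2).$$

Under (12), $h(S)=(\lambda I-S)^{-1}$. Therefore

$$(S+\beta UU^T-\lambda I)\,h(S)U=U\big(\beta U^Th(S)U-I\big).$$

It follows that $S+\beta UU^T-\lambda I$ has norm at most $\epsilon$ on the $k$-dimensional range of $h(S)U$. So $S+\beta UU^T$ has at least $k$ eigenvalues within $\epsilon$ of $\lambda$. By interlacing, its eigenvalue number $k+1$ is at most $2q+\epsilon$. This proves the first two claims.

Finally, a unit vector $x$ in the top eigenspace satisfies $\beta\|U^Tx\|^2\ge\lambda-\epsilon-(2q+\epsilon)\ge\delta$. Since $\delta=10n/\kappa$, the third claim follows. ∎

### D.3 Proof of Lemma 12

Consider a partial transcript of probability $p$, with conditional means $M_i$. Apply (F1) to $t\sum_i\langle M_i,R_i\rangle$, treating the $M_i$ as fixed. With $m=\sum_i\|M_i\|_F^2$, Jensen's inequality gives $pe^{tm}\le e^{4C_0t^2m/d}$. Optimizing over $t$ yields

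$$\sum_i\|M_i\|_F^2=O\big(\log(1/p)/d\big).\tag{13}$$

Set $v=C_1\log d/d$. By (F1), the variance bound in (c) holds initially.

After each original bit, examine its sender $i$. While some $H$ with $\|H\|_F=1$ gives $\langle H,R_i\rangle$ conditional variance above $v$, let node $i$ announce this number rounded to a multiple of $d^{-1/2}$. The choice of $H$ is a function of the transcript, and the message has at most $2d+1$ values. Give up if more than $\lceil b/\log d\rceil$ extra messages are needed in total.

Property (c) holds because a message changes only its sender's conditional law. There are at most $2^b(2d+1)^{\lceil b/\log d\rceil}=e^{O(b)}$ complete transcripts, which gives (a). Averaging (13) gives (b), with a constant independent of $C_1$.

An extra message leaves variance at most $1/d$ in its direction. It therefore raises $\sum_i\|M_{i,t}\|_F^2$ by at least $v/2$ in conditional expectation. No message lowers this sum in conditional expectation. By (b), the expected number of extra messages is $O(b/(C_1\log d))$. For large $C_1$, Markov's inequality bounds the probability of giving up by $1/100$. ∎

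### D.4 Proof of Lemma 13

Write $\mathrm d$ for the increment in one step, and $\mathbb E_t$ for expectation given the first $t$ messages. All processes are constant after the protocol ends.

**(a)** Let $\Gamma=I+X^*X+\sum_iY_i^*Y_i$. Initially $\Gamma=2I$, and always $Z_i^*Z_i\preceq2\Gamma$. If node $i$ speaks next, then

$$\mathbb E_t\,\mathrm d\Gamma=2|y|^2\,\mathbb E_t\,Z_i^*(\mathrm dM_i)^2Z_i.$$

Concavity of $\log\det$ gives

$$\mathbb E_t\,\mathrm d\log\det\Gamma\le\operatorname{tr}(\Gamma^{-1}\mathbb E_t\,\mathrm d\Gamma)\le4|y|^2\,\mathbb E_t\|\mathrm dM_i\|_F^2.$$

Sum over the steps, and use Lemma 12(b) and $|y|^2\le2|w|^2/n$.

**A potential for (b) and (c).** Fix a node $j$. Let $N$ be one of the processes $I$, $U^T$, or $M_{i,t}$ with $i\ne j$. Define

$$\mathcal L_j(N)=\mathbb E\sum_{\text{steps of }j}\|N\,\mathrm dM_j\,Z_j\|_F^2,\qquad\Psi_t=\mathbb E_t\|N_t(R_j-M_{j,t})Z_{j,t}\|_F^2.$$

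When $j$ speaks, $N$ and $Z_j$ do not change. By the law of total variance, $\Psi$ then drops in expectation by exactly the corresponding term of $\mathcal L_j(N)$. Hence $\mathcal L_j(N)$ is at most $\Psi_0$ plus the total expected increase of $\Psi$ at the other steps. At those steps, $R_j-M_{j,t}$ is conditionally independent of the message.

**(b)** Take $N=I$. Since $\mathbb E_t(R_j-M_{j,t})^2=I-M_{j,t}^2\preceq I$, each expected increase is at most $\mathbb E_t\|\mathrm dZ_j\|_F^2$. Also $\Psi_0=k$. Orthogonality of martingale increments gives

$$\mathbb E\|Y_j\|_F^2=|y|^2\mathcal L_j(I)\le|y|^2\,\mathbb E\|Z_j\|_F^2=|y|^2\Big(k+\sum_{i\ne j}\mathbb E\|Y_i\|_F^2\Big).$$

Summing over $j$ yields $\sum_j\mathbb E\|Y_j\|_F^2\le2k/(1-|w|^2)=O(k/\theta)$. The same orthogonality gives the bounds for $X$ and $Z_i$.

**(c)** Take $N=U^T$ or $N=M_i$, and write $Z=Z_j$. In this part all norms are Frobenius norms.

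When a node other than $j$ speaks, apply Lemma 12(c) to each entry, separating real and imaginary parts. For any fixed matrices $N',Z'$, this gives

$$\mathbb E_t\|N'(R_j-M_{j,t})Z'\|^2\le v\|N'\|^2\|Z'\|^2.$$

With $\tilde R=R_j-M_{j,t}$, the increment of $N\tilde RZ$ is $\mathrm dN\,\tilde RZ+N_{t+1}\tilde R\,\mathrm dZ$. Its mean over the message equals that of $\mathrm dN\,\tilde R\,\mathrm dZ$. Put $N_*=\max_t\|N_t\|$. Expanding the square and using Cauchy–Schwarz gives

$$\begin{aligned}\mathbb E_t\,\mathrm d\Psi&\le2v\,\mathbb E_t\big[\|N_t\|\|Z_t\|\|\mathrm dN\|\|\mathrm dZ\|+\|Z_t\|^2\|\mathrm dN\|^2+\|N_{t+1}\|^2\|\mathrm dZ\|^2\big]\\&\le3v\,\mathbb E_t\big[\|Z_t\|^2\|\mathrm dN\|^2+N_*^2\|\mathrm dZ\|^2\big].\end{aligned}$$

Let $m_t=\max_{s\le t}\|Z_s\|^2$. Since $N$ is a martingale and $m_t$ is nondecreasing, summation by parts gives

$$\mathbb E\sum_t\|Z_t\|^2\|\mathrm dN\|^2\le\mathbb E\sum_tm_t\big(\|N_{t+1}\|^2-\|N_t\|^2\big)\le\mathbb E\big[N_*^2\max_t\|Z_t\|^2\big].$$

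Also $\Psi_0\le v\|N_0\|^2k$. Consequently,

$$\mathcal L_j(N)\le4v\,\mathbb E[N_*^2\,\Xi],\qquad\Xi=\max_t\|Z_t\|^2+\sum_t\|\mathrm dZ\|^2.$$

Doob's inequality and (b) give $\mathbb E\,\Xi=O(k/\theta)$.

For $N=U^T$, we have $N_*^2=k\le b/d$. For $N=M_i$, inequality (13) gives $N_*^2=O(b/d)$ unless the protocol visits a partial transcript of probability below $e^{-C_2b}$. By Lemma 12(a), this exceptional event has probability at most $e^{O(b)-C_2b}$.

On that event we use deterministic bounds. We have $N_*^2\le d$. We also have $\Xi\le ke^{O(b)}$, because (6) at most triples $\|U\|+\sum_i\|Y_i\|$ in each step. For large $C_2$, the event contributes at most $1$ to $\mathbb E[N_*^2\Xi]$. In both cases,

$$\mathcal L_j(N)=O\big(vbk/(d\theta)\big).$$

Finally, $M_{i,0}=0$, and $M_i$ and $Z_i$ never change in the same step. Therefore

$$yM_iZ_i-Y_i=y^2\sum_{j\ne i}\ \sum_{\text{steps of }j}M_{i,t}\,\mathrm dM_j\,Z_{j,t},\qquad U^TX-I=y\sum_j\ \sum_{\text{steps of }j}U^T\mathrm dM_j\,Z_{j,t}.$$

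These are sums of martingale increments. Their second moments are $|y|^4\sum_{j\ne i}\mathcal L_j(M_i)$ and $|y|^2\sum_j\mathcal L_j(U^T)$. Since $n|y|^2\le2$, the claim follows. ∎

### D.5 Proof of Theorem 14

Let

$$b=\big\lceil c\,ndk\,\theta^{-1}\log(1/\epsilon)\big\rceil,$$

and suppose that a protocol uses at most $b/2$ bits. We first fix a small $c$, and then a large constant $C$ in (5). The implicit constants below depend on neither.

*Making success visible in the transcript.* Fix the random bits so that, with probability at least $0.45$ over the inputs, Proposition 11 holds and the output is correct.

The operator-norm unit ball of $\mathbb R^{d\times k}$ has an $\epsilon$-net of size at most $(3/\epsilon)^{dk}$. Let the master announce a net point $V$ within $\epsilon$ of an orthonormal basis of its output. Let each node announce a net point $V_i$ within $\epsilon$ of $R_iV$. This adds $O(ndk\log(1/\epsilon))\le b/2$ bits, because $\theta$ is small. Now apply Lemma 12.

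Call a complete transcript *good* if the protocol did not give up and

$$\Big\|\sum_iV_i+\beta UU^TV-\lambda V\Big\|\le10n\epsilon,\qquad\sigma_{\min}(V^TU)\ge\kappa^{-1/2}.\tag{14}$$

If the output is correct and has orthonormal basis $V_0$, then $\|V-P^*V_0\|\le2\epsilon$. Since $\|S+\beta UU^T-\lambda I\|\le4n$, the properties in Proposition 11 then imply (14). So the transcript is good with probability at least $0.4$.

Every input consistent with a good transcript satisfies $\|R_iV-V_i\|=\|R_iV_i-V\|\le\epsilon$. Taking conditional means gives

$$\|M_iV-V_i\|\le\epsilon,\qquad\|M_iV_i-V\|\le\epsilon.\tag{15}$$

Define the $k\times k$ matrix polynomial

$$\mathcal E(w)=(1-2w\cosh\theta+w^2)\,V^TX(w)-(1-\beta y-y^2)\,V^TU,$$

and let $\varphi(w)=\mathbb E\big[\log|\det\mathcal E(w)|\ \big|\ \text{good}\big]$. This is a finite average of logarithms of moduli of polynomials, so it is subharmonic. We estimate it on two circles and at one point between them.

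*The inner circle $|w|=e^{-2\theta}$.* By (5), the bound in Lemma 13(c) is

$$k\cdot O\Big(\frac{k\log d}d\cdot\frac{n\log(1/\epsilon)}{\theta^2}\Big)\le k\epsilon^2.$$

Write $\approx$ when the difference of two matrices has expected squared Frobenius norm at most $\kappa^{O(1)}k\epsilon^2$, conditionally on a good transcript. Lemma 13 and (15) give

$$V^TY_i\approx yV_i^TZ_i,\qquad V_i^TY_i\approx yV^TZ_i.$$

Since $X=Z_i+Y_i$, it follows that $yV_i^TX\approx V^TY_i+y^2V^TZ_i$.

Sum this over $i$. On the left, use (14) and $U^TX\approx I$. On the right, use $\sum_iY_i=X-U$ and $\sum_iZ_i=(n-1)X+U$. We obtain

$$y\big(\lambda V^TX-\beta V^TU\big)\approx V^T(X-U)+y^2V^T\big((n-1)X+U\big).$$

Because $\lambda y=2w\cosh\theta$ and $(n-1)y^2=w^2$, this says that $\mathcal E(w)\approx0$. The inequality $|\det\mathcal E|\le(\|\mathcal E\|_F^2/k)^{k/2}$ and Jensen's inequality now give

$$\varphi(w)\le-k\log(1/\epsilon)+O(k\log\kappa).\tag{16}$$

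*The outer circle $|w|=e$.* Here $\mathcal E^*\mathcal E\preceq O(n^2)(I+X^*X)$. The variable $\log\det(I+X^*X)$ is nonnegative, so conditioning on a good transcript raises its mean by a factor of at most $2.5$. Lemma 13(a) gives

$$\varphi(w)\le O\big(k\log\kappa+b/(nd)\big).\tag{17}$$

*A point between the circles.* The coefficient of $V^TX$ in $\mathcal E$ vanishes at $w=e^\theta$ and at $w=e^{-\theta}$. The values of $1/y-y$ at these two points differ by $2(q+1/q)\sinh\theta\ge2q\theta$.

At one of them, say $w_*$, we therefore have $|1/y-y-\beta|\ge q\theta$, and hence $|1-\beta y-y^2|\ge\theta/2$. The choice of $w_*$ does not depend on the transcript. By (14),

$$\varphi(w_*)\ge k\log\frac\theta{2\sqrt\kappa}\ge-O(k\log\kappa).\tag{18}$$

*Conclusion.* The maximum of a subharmonic function on a circle is a convex function of the logarithm of the radius. In this interpolation at $|w_*|$, the outer circle has weight at most $3\theta\le1/2$. Combining (16)–(18) gives

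$$\frac k2\log\frac1\epsilon\le O(k\log\kappa)+O\Big(\frac{\theta b}{nd}\Big)=O\Big(\frac1C+c\Big)\,k\log\frac1\epsilon.$$

This is impossible for small $c$ and large $C$. Since $n/\theta=\Theta(n^{3/4}\sqrt\kappa)$, the theorem follows. ∎

### D.6 Proof of Corollary 15

In both cases $W=O(n^{3/4}\sqrt\kappa)$, so Theorems 8 and 10 give the upper bounds.

For the lower bound in (a), apply Theorem 14 at the weaker accuracy $d^{-\alpha/4}$. This accuracy satisfies (5), and $\log d=\Theta_\alpha(\log(1/\epsilon))$.

For (b), on the inputs of Proposition 11 the vector $U$ has overlap at least $\kappa^{-1/2}$ with the leading eigenvector. By Theorem 10, all nodes obtain a start within angle $D$ using $O_D(dW\log^3\kappa)$ bits. Following this with any warm-start protocol gives success probability at least $0.81$, so Theorem 14 applies to the combination. For large $C_D$, the first part costs less than half of that lower bound. ∎
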